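# Estimating Equilibrium Spillover Effects from a Constant Number of Sampled Connections per Individual

Claude

*Autonomous unpublished manuscript*

**Abstract.** In structural models of spillovers each outcome depends on the whole network, but researchers usually observe only some links. We show that degrees and a constant expected number of randomly drawn links per individual suffice for root-$N$ estimation, however dense the network and without a model of how it formed. We attach random complex weights to the sampled links, so that moments computed on the reweighted network are exactly unbiased for moments on the true network. One construction covers all analytic models whose equilibrium map is a contraction, including logit and probit network games. If the number of draws grows, however slowly, the estimator is asymptotically equivalent to the complete-network estimator. By contrast, no fixed cap on the number of links identifies the logit game. The smallest cap that allows root-$N$ estimation is $(\log N)^{1+o(1)}$.

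***JEL Codes:*** C21, C31, C83

## 1 Introduction

Applied researchers fit equilibrium models of spillovers to networks that they have only sampled. Surveys record a few friends per respondent, and firms disclose a few large trading partners. Yet in a network game an individual responds to their friends, who respond to their own friends, and so on (Brock and Durlauf, 2001; Lee et al., 2014). Each prediction is a nonlinear function of links throughout the network, including those that were never recorded.

Marray (2025) shows how to correct linear spillover regressions using degree statistics, with no model of network formation. That paper also treats the linear autoregressive model when sampled and unobserved links are independent. It closes by asking for an extension to moment-based estimators of structural models. The underlying question is how much of a network a researcher must observe to estimate such a model, if they are unwilling to assume anything about how links form.

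We show that a constant number of links per individual is enough on average. The researcher starts from any recorded subset of the links, asks each individual for their degree, and draws a random number of the remaining links at random. We give an explicit rule that assigns complex weights to these draws. The researcher then solves and estimates the model on the reweighted network as if it were the true one.

The weights make every analytic function of a sample mean exactly unbiased, for every distribution on a bounded set (Theorem 1). On every network, the reweighted equilibrium exists and its moments are exactly unbiased. With order $m$ draws per individual, their variance is at most a constant times $1/m$ times a Herfindahl index of network influence (Theorem 2). Under standard conditions, the GMM estimator is therefore root-$N$ consistent with $m$ fixed. If $m\to\infty$ at any rate, it is asymptotically equivalent to the complete-network estimator (Theorem 3). So order $N$ sampled links can stand in for as many as $N^2$ true links.

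The length of the list must be random. In a fixed choice design, no cap on the number of names identifies the logit game, even when names are chosen at random and all degrees are known. Root-$N$ estimation requires a cap of at least $(1/4-o(1))\log N/\log\log N$ (Theorem 4). A cap of $(\log N)^{1+\epsilon}$ suffices for every model that we consider (Proposition 2).

Existing corrections restrict either the outcome model or the network. Analytical corrections cover linear regressions and particular network statistics (Chandrasekhar and Lewis, 2016; Griffith, 2022; Hsieh et al., 2024; Lewbel et al., 2025; Marray, 2025). Other methods impute missing links from a formation model (Chandrasekhar and Lewis, 2016; Breza et al., 2020; Boucher and Houndetoungan, 2025). Two recent papers are closest to ours. Sun and Zhang (2026) prove consistency of GMM under a nonparametric model with conditionally independent links. Qi (2026) obtains equivalence with the complete-network estimator in a binary game on a dense dyadic logit network. This uses complete lists from many more than $\sqrt N$ individuals, and hence many more than $N^{3/2}$ links. Both papers survey only some individuals, whereas we survey everyone briefly. In exchange, we allow arbitrary clustering and strategic link formation.

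Our construction draws on two ideas from outside network econometrics. First, imaginary noise can cancel Gaussian measurement error in analytic functions (Stefanski, 1989; Novick and Stefanski, 2002). Parisi (1983) uses probability distributions on complex arguments in a related way. Second, a random sample size permits unbiased estimation of a smooth function of a mean (Nacu and Peres, 2005; Cesa-Bianchi et al., 2010; Blanchet and Glynn, 2015). The first approach needs a specified error distribution. The second changes the function that is evaluated. We change only its argument, without assuming a distribution, and this lets us correct all $N$ rows of the network inside one fixed point.

Section 2 constructs the estimator and derives its properties. Section 3 treats fixed choice designs, and Section 4 treats links missing at random. All proofs are in the appendix.

## 2 Theory for equilibrium models

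### 2.1 Setup

There are $N$ individuals on a network with nonnegative adjacency matrix $G=(g_{ij})$, which may be directed and weighted. We scale it so that each row sums to at most one, either by normalising rows or by dividing by the largest degree. Following Marray (2025), write

$$G=H+B,$$

where $H\ge0$ contains the recorded links and $B\ge0$ the unobserved links. Any rule may determine $H$, and $H=0$ is allowed. The unobserved degree of $i$ is $d_i^B=\sum_j b_{ij}$.

**Assumption 1.** *Sampling.* The researcher observes $H$ and each $d_i^B$. If $d^B_i>0$, they can obtain draws $J_{i1},J_{i2},\dots$ with $P(J_{is}=j)=b_{ij}/d_i^B$. Given $G$, $H$ and the data on individuals, the draws have these probabilities and are independent over $i$ and $s$.

**Example – friendship survey.** A respondent lists their best friends and reports that they have $n_i$ others, of equal weight. They then name these others in random order. After $l$ distinct names, the researcher repeats one of them uniformly at random with probability $l/n_i$, and otherwise asks for a new name. This produces independent draws.

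**Example – firm supply network.** A firm discloses its large trading partners and the share of trade with all others. A draw is the counterparty of a randomly selected dollar of this remaining trade.

Each individual $j$ has an exposure $t_j\in\mathbb R^k$ and passes on a response $\phi_j(t_j,\theta)$ to those linked to them. The equilibrium and the moment vector are

$$t_i=\sum_j g_{ij}\,\phi_j(t_j,\theta),\qquad \Psi(\theta,G)=\frac1N\sum_i\psi_i(t_i,\theta).\tag{1}$$

The functions $\phi_i,\psi_i$ are known, and may depend on observed outcomes and covariates in any way. Until Section 2.4 we condition on these data and on $G$ and $H$.

We write $|\cdot|$ for the maximum norm of a vector and $\|\cdot\|$ for the largest absolute row sum of a matrix. For a real set $A$, let $A_\delta$ be the set of complex vectors at distance less than $\delta$ from $A$.

**Assumption 2.** *Analytic and stable model.* There are a compact parameter set $\Theta$, a compact convex set $\mathcal T\subset\mathbb R^k$ containing zero, and constants $\delta>0$, $K<\infty$ and $\kappa_0<1$ such that:

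**A:** $\phi_i$ and $\psi_i$ are holomorphic on $\mathcal T_\delta\times\Theta_\delta$ and real at real arguments. On this set $|\phi_i|\le K$ and $|\psi_i|\le v_i$, for some finite $v_i$.

**B:** On $\mathcal T\times\Theta$, we have $\phi_i\in\mathcal T$ and $\|\partial\phi_i/\partial t\|\le\kappa_0$.

The sets, constants and dimensions do not vary with $N$. The bounds $v_i$ may depend on the data, so outcomes can be unbounded. Part B is the usual condition for a unique equilibrium.

**Example – linear peer effects.** In the model $y=\lambda Gy+x\beta+\epsilon$ with $E(\epsilon\mid x,G)=0$, expected outcomes are $\phi_j=x_j\beta+\lambda t_j$. Assumption 2 holds for bounded covariates and $|\lambda|\le\kappa_0$. Contextual effects and instruments such as $Gx$ and $G^2x$ are further coordinates of $t$, suitably scaled.

**Example – binary network game.** Choice probabilities are $\phi_j=F(x_j\beta+\lambda t_j)$, with $F$ the logistic or normal distribution function. Assumption 2 holds for bounded covariates and $|\lambda|\sup F'\le\kappa_0$. The function $\psi_i$ may be an instrumented residual, a log-likelihood or a predicted outcome.

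Fix $\kappa\in(\kappa_0,1)$ and let $v=(v_1,\dots,v_N)'$. Define the influence vector and its concentration by

$$u=(I-\kappa G')^{-1}v,\qquad \mathcal I=\frac1{N^2}\sum_i u_i^2 .$$

For constant $v$, $\mathcal I$ is a Herfindahl index of Katz–Bonacich centrality, as in Acemoglu et al. (2012). It is $O(1/N)$ if the average of $v_i^2$ is bounded and $(I-\kappa G)^{-1}$ has bounded column sums, a standard type of condition in spatial econometrics (Kelejian and Prucha, 1998). The column sums are bounded, for example, in any row-normalised undirected network whose positive degrees are within a constant factor of each other.

### 2.2 Sampling generates bias

Suppose the researcher takes $n$ draws per individual and weights them equally. The resulting matrix is unbiased for $G$, but the moments are not. If $\hat t$ averages $n$ draws with mean $t$ and variance $\sigma^2$, then $E(\hat t^{\,2})=t^2+\sigma^2/n$. This error does not average out over individuals. So it is in general negligible for inference only if $n/\sqrt N\to\infty$. The problem also arises in the linear model, because a walk that passes twice through an individual uses the same sampled row twice.

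For a single row, one could remove the bias with a signed combination of evaluations of $\Psi$. But the equilibrium depends jointly on $N$ rows, and the product of $N$ such combinations has exponentially many terms. We look instead for a single random network on which all moments are unbiased.

### 2.3 Bias-corrected estimators

The building block is a random multiplier whose higher moments vanish. Given a radius $R\ge2$, put $p_R=2/(R^2-R+2)$. With probability $1-p_R$, set $\xi=1$. With probability $p_R$, set $\xi=Re^{\mathrm i\omega}$, where $\omega\in[0,2\pi)$ has density

$$\frac1{2\pi}\Big(1-R(R-1)\sum_{n\ge2}R^{-n}\cos n\omega\Big).$$

We call the second outcome a *rotation*. The density is nonnegative because $R(R-1)\sum_{n\ge2}R^{-n}=1$. Integrating term by term gives

$$E(\xi^n)=1-p_R-p_R\,\frac{R(R-1)}2=0\qquad\text{for all }n\ge2.\tag{2}$$

The following algorithm hands out a total weight of one in small pieces, and multiplies each piece by a fresh $\xi$.

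> **Algorithm 1.** *Weights for one individual.* Fix $m\ge1$ and $\gamma\in(0,1]$. Put $\varepsilon_j=1/(mj^{1+2\gamma})$ and $R_j=2\sqrt m\,j^\gamma$. Start in stage $j=1$ with remaining weight $r=1$. While $r\neq0$:
>
> 1. Set the planned weight $\tilde a=r\min\{1,\varepsilon_j/|r|\}$.
> 2. Draw a multiplier $\xi$ with radius $R_j$. Output the weight $a=\tilde a\xi$ and replace $r$ by $r-a$.
> 3. If $\xi$ was a rotation, increase $j$ by one.

Call the output $a_1,\dots,a_M$. The algorithm uses no data, so the number of draws $M$ can be set before the interview.

**Theorem 1.** Let $\rho=4(1+1/\gamma)/\sqrt m$. There are constants $C,c>0$, depending only on $\gamma$, such that the following hold.

(a) Almost surely, $\sum_s a_s=1$, $\sum_s|a_s|\le1+\rho$ and $\sum_s|a_s|^2\le C/m$.

(b) $E(M)\le Cm$, and $P(M>n)\le C\exp\{-c\,(n/m)^{1/(1+2\gamma)}\}$ for all $n$.

(c) Let $X_1,X_2,\dots$ be i.i.d. vectors in a compact convex set $\mathcal X$, independent of the weights. Let $\mathcal K$ be the closure of the set of finite sums $\sum_s\alpha_sx_s$ with $x_s\in\mathcal X$, $\alpha_s\in\mathbb C$, $\sum_s\alpha_s=1$ and $\sum_s|\alpha_s|\le1+\rho$. For every $f$ holomorphic on a neighbourhood of $\mathcal K$,

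$$E f\Big(\sum_{s=1}^Ma_sX_s\Big)=f(EX_1).$$

To see why (c) holds, imagine that the remaining weight sits on the unknown mean. Each step moves some weight from the mean to a new draw. In the Taylor expansion of $f$, the linear term has expectation zero because the draw is unbiased. All higher terms have expectation zero by (2). When the algorithm stops, no weight is left on the unknown mean.

Both the random length and the complex values are unavoidable, and the order of $\rho$ cannot be improved.

**Proposition 1.** Suppose that some random weights satisfy $\sum_{s\le M}a_s=1$, $\sum_{s\le M}|a_s|\le1+\rho$ for some $\rho$, and Theorem 1(c) for all polynomials. Then $M$ is unbounded, the weights are not almost surely real, and $\rho^2\ge1/(6EM)$.

Now run Algorithm 1 independently for each individual, and define the reweighted network $Z$ by

$$z_{ij}=h_{ij}+d_i^B\sum_{s=1}^{M_i}a_{is}\mathbf 1(J_{is}=j).\tag{3}$$

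To compute $\Psi(\theta,Z)$, replace $G$ by $Z$ in (1) and iterate from $t=0$ in complex arithmetic.

**Theorem 2.** Make Assumptions 1 and 2. There are constants $m_0$ and $C$ that depend only on $\gamma$, $\kappa$, $\kappa_0$, $K$, $\delta$, $\mathcal T$, $\Theta$ and the dimensions, with the following property. For every $m\ge m_0$, every $N$ and every $G=H+B$, the iteration converges geometrically and

$$E\,\Psi(\theta,Z)=\Psi(\theta,G)\quad\text{for all }\theta\in\Theta,\qquad E\sup_{\theta\in\Theta}\big|\Psi(\theta,Z)-\Psi(\theta,G)\big|^2\le \frac{C\,\mathcal I}{m}.$$

The same statements hold for the first and second derivatives in $\theta$.

The theorem places no restriction on degrees, cycles or the dependence between links and outcomes. It does not require $Z$ to be close to $G$ entry by entry, and in a dense network most true links receive weight zero. The same $Z$ also estimates policy counterfactuals, by evaluating $\phi_i$ and $\psi_i$ at counterfactual treatments.

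### 2.4 Asymptotic distribution

Now treat the data and the network as random. Given a weighting matrix $W_N$, our estimator is

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \operatorname{Re}\Psi(\theta,Z)'\,W_N\operatorname{Re}\Psi(\theta,Z).\tag{4}$$

Let $\hat\theta^G$ be the infeasible estimator that uses $G$ in place of $Z$. We assume only that this complete-network problem is regular and that influence is dispersed.

**Assumption 3.** *Complete-network regularity.* The true value $\theta_0$ is interior to $\Theta$. As $N\to\infty$:

**A:** $\Psi(\cdot,G)$ converges uniformly in probability to a continuous nonrandom function whose only zero is $\theta_0$.

**B:** $\partial_\theta\Psi(\theta_0,G)\to_p\Gamma$ of full column rank, $W_N\to_pW$ positive definite, and $\sqrt N\Psi(\theta_0,G)\to_d\mathcal N(0,\Omega)$.

**C:** $N\mathcal I=O_p(1)$.

**Theorem 3.** Make Assumptions 1–3, and let $m\ge m_0$ be fixed or depend on $N$. Put $\Pi=(\Gamma'W\Gamma)^{-1}\Gamma'W$. Then $\hat\theta-\theta_0=O_p(N^{-1/2})$, and

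$$\hat\theta-\hat\theta^G=-\Pi\operatorname{Re}\big(\Psi(\theta_0,Z)-\Psi(\theta_0,G)\big)+o_p(N^{-1/2}).$$

Given the data and the network, the first term on the right has mean zero and variance $O_p(1/(mN))$. In particular, if $m\to\infty$ at any rate,

$$\sqrt N(\hat\theta-\hat\theta^G)\to_p0,\qquad\sqrt N(\hat\theta-\theta_0)\to_d\mathcal N(0,\Pi\Omega\Pi').$$

So sampling adds no first-order bias, and raises the asymptotic variance by $O(1/m)$. When $m\to\infty$, complete-network standard errors apply. Any of their ingredients that has the form (1) can be estimated on $Z$ by Theorem 2. Because that theorem covers derivatives, the moment vector may also be the score of a likelihood.

## 3 Theory for fixed choice designs

Many surveys cap the number of names at some $n$. By Theorem 1(b), a slowly growing cap is unlikely to bind for anyone.

**Proposition 2.** Make Assumptions 1–3, but allow at most $n\ge(\log N)^{1+\epsilon}$ draws per individual, for some $\epsilon\in(0,1]$. Take $m=(\log N)^{\epsilon/2}$ and $\gamma=\epsilon/8$. With probability tending to one, $\hat\theta$ can be computed from the capped survey. Moreover, $\sqrt N(\hat\theta-\hat\theta^G)\to_p0$.

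We next show that no estimator can work with a much smaller cap.

**Example – logit game with unobserved sorting.** A third of individuals have each of the observed characteristics $x_i=-1,0,1$. Given the network, actions $y_i\in\{-1,1\}$ are independent, with

$$E(y_i\mid G)=\tanh(x_i+\lambda t_i),\qquad t_i=\sum_jg_{ij}E(y_j\mid G).$$

Individuals with $x_i=\pm1$ have no peers. Each individual with $x_i=0$ independently draws a number $s$ from a distribution $\nu$ on $\{0,\dots,d\}$. They then choose, uniformly at random, $s$ peers with $x=1$ and $d-s$ peers with $x=-1$. Each peer has weight $1/d$. Let $\mathcal C_N$ be the class of these populations with $3\le d\le N/3$, $\lambda\in[1/2,5/8]$ and $\nu(s)\ge1/(8(d+1))$ for all $s$.

**Theorem 4.** Let $H=0$ and let $N$ be a multiple of three.

(a) Take $\Theta=[1/4,3/4]$, $\psi_i=t_i(y_i-\tanh(x_i+\lambda t_i))$ and any fixed $m\ge m_0$. The estimator (4) satisfies $\sup_{\mathcal C_N}E(\hat\lambda-\lambda)^2\le C/N$.

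(b) Suppose instead that the researcher observes $x$, $y$, all degrees, and $n\ge1$ peers of each individual with $x_i=0$, sampled at random without replacement. Let $d=2n+1\le N/3$. There are two members of $\mathcal C_N$ that give exactly the same distribution of the data and whose values of $\lambda$ differ by $(120d)^{-d}$.

Hence, under a fixed cap, no estimator is consistent for all these populations. Root-$N$ consistency uniformly over $\mathcal C_N$ requires

$$n\ge\Big(\frac14-o(1)\Big)\frac{\log N}{\log\log N}.$$

A random list length with a constant mean thus achieves something that no fixed cap can. Together with Proposition 2, the theorem shows that the smallest adequate cap is $(\log N)^{1+o(1)}$. The gap in (b) is numerically tiny, so its content is the failure of point identification and the rate that this implies. The characteristic $x$ is correlated with links here, so there is no conflict with the results of Marray (2025) for independently assigned treatment. The proof matches moments of an unobserved mixing distribution, as in work on short binary panels (Chamberlain, 2010).

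## 4 Extension – links missing at random

When interactions are weak enough, a simpler reweighting applies to data that have already been collected. Partition the entries of $G$ into blocks, each meeting at most two rows. A block could be a directed link, an undirected link or one respondent's whole row. Suppose each block is observed, with its weights $g_{ij}$, independently with known probability $q\in(0,1)$.

Put $R=2/q-1$. Form $Z$ by setting unobserved blocks to zero and multiplying each observed block by an independent $Re^{\mathrm i\omega}$, where $\omega$ has density

$$\frac1{2\pi}\Big(1+\frac2q\sum_{n\ge1}R^{-n}\cos n\omega\Big).$$

The usual weight $1/q$ makes each link unbiased. This weight makes all its powers unbiased as well.

**Proposition 3.** Suppose there are $R'>R$, $T>0$, $\delta>0$ and $\kappa<1$ such that $\phi_i,\psi_i$ are holomorphic on $\{|t|<T\}\times\Theta_\delta$, with $|\phi_i|\le T/R'$, $\|\partial\phi_i/\partial t\|\le\kappa/R'$ and $\|\partial\psi_i/\partial t\|\le v_i$. Then $E\Psi(\theta,Z)=\Psi(\theta,G)$ and $E\sup_\Theta|\Psi(\theta,Z)-\Psi(\theta,G)|^2\le C\mathcal I$, where $C$ does not depend on $N$ or $G$. The same holds for the first two derivatives in $\theta$.

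For the linear response $\phi_j=x_j\beta+\lambda t_j$, the conditions on $\phi$ hold if $|\lambda|<q/(2-q)$ on $\Theta$. With half of the links missing, this allows $|\lambda|<1/3$.

## 5 Conclusion

Stable analytic models of spillovers can be estimated at the root-$N$ rate from degrees and a constant expected number of random links per individual. The correction is a reweighting of the network, so it need not be derived again for each model. For survey design, the results favour randomising both which links are reported and how many.

There are three main limitations. The additional draws must be random, so a list of best friends alone does not suffice. We do not cover models with multiple equilibria or non-analytic responses. Finally, the value of $m_0$ from our proofs is conservative, and we have not studied performance by simulation. The guarantees of Section 2 are therefore most informative when degrees are large, as in payment, trade and online networks.

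# Appendix

## A1 Proofs

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). Let $F$ be a square-integrable function of independent variables. Let $E_i$ integrate over the $i$th variable, and let $F^{(i)}$ be $F$ with that variable resampled. Then

$$E|F-EF|^2\le\sum_iE|F-E_iF|^2=\tfrac12\sum_iE|F-F^{(i)}|^2.$$

We apply it to real and imaginary parts, one coordinate at a time. The constant $C$ may change from line to line, and $e_j$ is the $j$th unit vector.

### A1.1 Proof of Theorem 1

*Part (a).* Consider $|r|+\sum_s|a_s|$, summing over the weights output so far. It starts at one. A non-rotation leaves it unchanged, because $\tilde a$ has the direction of $r$ and $|\tilde a|\le|r|$. A rotation in stage $j$ raises it by at most $2R_j\varepsilon_j=4m^{-1/2}j^{-1-\gamma}$. Since $\sum_jj^{-1-\gamma}\le1+1/\gamma$, throughout stage $j$ we have

$$|r|+\sum_s|a_s|+2R_j\varepsilon_j\le1+\rho.\tag{A-1}$$

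Non-rotations have modulus at most $1/m$, and each stage has at most one rotation. So $\sum_s|a_s|^2\le(1+\rho)/m+\sum_j(R_j\varepsilon_j)^2\le C/m$. The weights sum to one when the algorithm stops, which it does almost surely by part (b).

*Part (b).* Give each stage its own infinite sequence of multipliers, and let $U_j$ count the non-rotations before the first rotation in sequence $j$. We can write $U_j=\lfloor\mathcal E_j/\ell_j\rfloor$, where the $\mathcal E_j$ are independent standard exponentials and

$$\ell_j=-\log(1-p_{R_j})=\log\Big(1+\frac2{R_j(R_j-1)}\Big)\le\frac4{R_j^2}=j\varepsilon_j .$$

Hence $\varepsilon_jU_j\ge\mathcal E_j/j-\varepsilon_j$.

Let $L$ be the final value of the stage counter, possibly infinite. A non-rotation with modulus below $\varepsilon_j$ has $a=r$ and ends the algorithm. So if $L>n$, every non-rotation in each stage $j\le n$ had modulus $\varepsilon_j$, and (A-1) gives $\sum_{j\le n}\varepsilon_jU_j\le1+\rho$. This implies

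$$\sum_{j\le n}\mathcal E_j/j\le1+\rho+\sum_j\varepsilon_j\le\tau,$$

for a constant $\tau$ that depends only on $\gamma$. The left side is distributed as the maximum of $n$ independent standard exponentials. Therefore $P(L>n)\le(1-e^{-\tau})^n$.

There are $L-1$ rotations, at most one short non-rotation, and at most $(1+\rho)/\varepsilon_L$ other non-rotations. So $M\le CmL^{1+2\gamma}$, and both claims follow.

*Part (c).* Let $\mu=EX_1$, and let $r_n$ be the remaining weight after $n$ steps. Put $S_n=r_n\mu+\sum_{s\le n}a_sX_s$, held constant after the algorithm stops. Then $S_0=\mu$, and before stopping

$$S_{n+1}=S_n+\xi\,\tilde a\,(X_{n+1}-\mu).$$

Condition on the first $n$ multipliers and draws, and suppose the current stage is $j$. By (A-1), $S_n+\zeta\tilde a(X_{n+1}-\mu)\in\mathcal K$ for all complex $|\zeta|\le R_j$. So

$$f\big(S_n+\zeta\tilde a(X_{n+1}-\mu)\big)=f(S_n)+\zeta\tilde a\,Df(S_n)(X_{n+1}-\mu)+\sum_{l\ge2}c_l(X_{n+1})\zeta^l,$$

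with uniform convergence on that closed disc. Set $\zeta=\xi$. Integrating over $\xi$ removes the last sum by (2). Integrating next over $X_{n+1}$ removes the linear term. Thus $f(S_n)$ is a martingale. It is bounded because $\mathcal K$ is compact, so $Ef(S_M)=f(\mu)$. Finally, $r_M=0$. ∎

### A1.2 Proof of Proposition 1

If $M\le n$ and the $X_s$ are Bernoulli$(p)$, then $E(\sum_sa_sX_s)^{n+1}$ is a polynomial in $p$ of degree at most $n$. It cannot equal $p^{n+1}$ for all $p$.

Taking $X_s=\pm1$ with equal probabilities and $f(z)=z^2$ gives $E\sum_sa_s^2=0$. This rules out real weights. Put $\eta_s=|a_s|-\operatorname{Re}a_s\ge0$, so that $\sum_s\eta_s\le\rho$. Then

$$(\operatorname{Im}a_s)^2=2\eta_s\operatorname{Re}a_s+\eta_s^2\le\tfrac12(\operatorname{Re}a_s)^2+3\eta_s^2.$$

As $\sum_s\operatorname{Re}a_s=1$, it follows that $\operatorname{Re}\sum_sa_s^2\ge1/(2M)-3\rho^2$. Take expectations and apply Jensen's inequality. ∎

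### A1.3 Proof of Theorem 2

Fix $\kappa_0<\kappa_1<\kappa_2<\kappa$ and put $\Lambda=1/(1-\kappa)$. Call a matrix *substochastic* if it is nonnegative with row sums at most one. For $Q\ge0$ with $\|Q\|<1$, define $u(Q)=(I-Q')^{-1}v$. Thus $u(\kappa G)=u$.

The first lemma extends the equilibrium to complex networks.

**Lemma A1.** There is $\eta>0$, depending only on the constants listed in Theorem 2, with the following property. Let $\mathcal U$ be the set of complex matrices at $\|\cdot\|$-distance less than $\eta$ from a substochastic matrix. On $\Theta_\eta\times\mathcal U$ the iteration converges geometrically and $\Psi$ is holomorphic.

Moreover, let $Z,\bar Z\in\mathcal U$, and let $\bar t$ be the equilibrium at $(\theta,\bar Z)$. If $Q_{ij}\ge\kappa_1|z_{ij}|$ for all $i,j$ and $\|Q\|<1$, then

$$|\Psi(\theta,Z)-\Psi(\theta,\bar Z)|\le\frac CN\sum_iu_i(Q)\Delta_i,\qquad\Delta_i=\Big|\sum_j(z_{ij}-\bar z_{ij})\phi_j(\bar t_j,\theta)\Big|.\tag{A-2}$$

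(Bars label a second network here, and do not denote conjugation.)

*Proof.* By Cauchy's estimates, on $\mathcal T_{\delta/2}\times\Theta_{\delta/2}$ the first two derivatives of $\phi_i$ are bounded by $C$, and the first derivatives of $\psi_i$ by $Cv_i$. So there is $\delta_1\in(0,\delta/2)$ such that $\|\partial\phi_i/\partial t\|\le\kappa_1$ within distance $\delta_1$ of $\mathcal T\times\Theta$. Let $\mathcal D$ be the closure of $\mathcal T_{\delta_1}$, which is convex.

Take $\eta\le\delta_1$, $t\in\mathcal D^N$ and $\theta\in\Theta_\eta$. Comparing with the nearest real point shows that each $\phi_j(t_j,\theta)$ is within $\kappa_1\delta_1+C\eta$ of $\mathcal T$. The set $\mathcal T$ is convex and contains zero. So for $Z\in\mathcal U$, the sum $\sum_jz_{ij}\phi_j(t_j,\theta)$ is within $\kappa_1\delta_1+(C+K)\eta$ of $\mathcal T$.

Choose $\eta$ so that this is at most $\delta_1$ and $\kappa_1(1+\eta)\le\kappa_2$. The iteration then maps $\mathcal D^N$ into itself and is a contraction with modulus $\kappa_2$. Its iterates are holomorphic in $(\theta,Z)$ and converge uniformly, so their limit is holomorphic.

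For (A-2), let $t$ be the equilibrium at $Z$ and put $D_i=|t_i-\bar t_i|$. Subtracting the equilibrium equations gives $D\le QD+\Delta$ entrywise, so $D\le(I-Q)^{-1}\Delta$. The left side of (A-2) is at most $Cv'D/N$. ∎

We now check that the matrix (3) lies in $\mathcal U$. Suppose $\sum_s\alpha_s=1$ and $\sum_s|\alpha_s|\le1+\rho$. The identity $|\alpha_s-|\alpha_s||^2=2|\alpha_s|(|\alpha_s|-\operatorname{Re}\alpha_s)$ and the Cauchy–Schwarz inequality give $\sum_s|\alpha_s-|\alpha_s||\le\sqrt{2\rho(1+\rho)}$. So $\alpha$ is within $\ell^1$-distance $\rho+\sqrt{2\rho(1+\rho)}$ of a probability vector. Take $m_0$ large enough that this is less than $\eta$.

Row $i$ of $Z$ equals $\sum_sa_{is}X_{is}$, where $X_{is}=H_i+d_i^Be_{J_{is}}'$ is a substochastic row with mean $G_i$. So $Z\in\mathcal U$, and Theorem 1(c) applies to each row, with $\mathcal X$ the set of substochastic rows. Let $Z^i$ be $Z$ with row $i$ replaced by $G_i$, and let $E_i$ integrate over the weights and draws of $i$. Applying Theorem 1(c) to one row, and then to all rows in turn, gives

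$$E_i\Psi(\theta,Z)=\Psi(\theta,Z^i),\qquad E\Psi(\theta,Z)=\Psi(\theta,G),\qquad\theta\in\Theta_\eta.\tag{A-3}$$

For the variance, we must show that sampling does not concentrate influence on a few individuals. Let $\sigma^2=C/m$ be the bound on $\sum_s|a_{is}|^2$. Define $Q$ by its rows,

$$Q_i=\kappa_1\Big(H_i+d_i^B\sum_s|a_{is}|\,e_{J_{is}}'\Big).$$

Then $Q_{ij}\ge\kappa_1|z_{ij}|$ and $\|Q\|\le\kappa_2$. Increase $m_0$ so that $(1+\Lambda\sigma)\kappa_2\le\kappa$ and $2\Lambda^6\sigma^2\le1/2$.

**Lemma A2.** $E\sum_ju_j(Q)^2\le2\sum_ju_j(\kappa G)^2$.

*Proof.* Condition on all the weights. The rows of $Q$ remain independent, and $EQ_n\le\kappa_2G_n$ entrywise.

*Step 1: dependence on one row.* Fix $P\ge0$ with $\|P\|\le\kappa$ and row $n$ equal to zero. Put $A=(I-P)^{-1}$ and $w=u(P)$. The rows of $A$ sum to at most $\Lambda$. The entries of $Ae_n$ lie in $[0,1]$, since a chain with transition matrix $P$ visits $n$ at most once. For a row vector $q\ge0$ with sum at most $\kappa$, the Sherman–Morrison formula gives

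$$u_j(P+e_nq)=w_j+w_nf_j(q),\qquad f(q)=\frac{qA}{1-qAe_n}.$$

In particular,

$$w_n\le u_n(P+e_nq)=\frac{w_n}{1-qAe_n}\le\Lambda w_n.\tag{A-4}$$

The function $f$ is entrywise increasing, and $f(cq)\ge cf(q)$ for $c\ge1$ on its domain. Its $\ell^1$ Lipschitz constant is at most $\Lambda^2+\kappa\Lambda^3=\Lambda^3$. Changing the draw $J_{ns}$ moves $Q_n$ by at most $2|a_{ns}|$ in $\ell^1$. So Efron–Stein gives

$$\sum_j\operatorname{Var}f_j(Q_n)\le2\Lambda^6\sigma^2\le\tfrac12.\tag{A-5}$$

*Step 2: the mean of $f(Q_n)$.* Put $Y=Q_nAe_n$. This is a constant plus independent terms, of which the $s$th lies in $[0,|a_{ns}|]$. So the expectation of $|Y-EY|$ is at most $\sigma$, both unconditionally and given any single draw. Also,

$$\frac1{1-Y}\le\frac{1+\Lambda|Y-EY|}{1-EY}.$$

Each entry of $Q_nA$ is a sum of nonnegative terms that each depend on at most one draw. Therefore, entrywise,

$$Ef(Q_n)\le(1+\Lambda\sigma)f(EQ_n)\le f\big((1+\Lambda\sigma)EQ_n\big)\le f(\kappa G_n).\tag{A-6}$$

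*Step 3: replacing rows in turn.* Let $Q^{(n)}$ be $Q$ with its first $n$ rows replaced by those of $\kappa G$. Define

$$V_j=\max_{0\le n\le N}Eu_j(Q^{(n)})^2<\infty.$$

The matrices $Q^{(n-1)}$ and $Q^{(n)}$ differ only in row $n$. Let $P$ be either of them with that row set to zero, so that $P$ is independent of $Q_n$. Conditioning on $P$ and using (A-6),

$$Eu_j(Q^{(n-1)})^2\le Eu_j(Q^{(n)})^2+D_{jn},\qquad D_{jn}=E\big[w_n^2\operatorname{Var}(f_j(Q_n)\mid P)\big].$$

As $D_{jn}\ge0$, telescoping gives $V_j\le u_j(\kappa G)^2+\sum_nD_{jn}$. By (A-4) and (A-5), $\sum_jD_{jn}\le V_n/2$. Summing over $j$,

$$\sum_jV_j\le\sum_ju_j(\kappa G)^2+\tfrac12\sum_nV_n.$$

The lemma follows because $Q^{(0)}=Q$. ∎

To finish, fix $\theta\in\Theta_\eta$. Let $\tilde w_i$ be the $i$th entry of $u(\cdot)$, evaluated at $Q$ with row $i$ set to zero. Apply (A-2) with $\bar Z=Z^i$, and then (A-4):

$$|\Psi(\theta,Z)-\Psi(\theta,Z^i)|\le\frac{C}{N}\,\tilde w_i\Delta_i.$$

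Neither $\tilde w_i$ nor the equilibrium $\bar t$ at $Z^i$ depends on the weights or draws of $i$. Since $\sum_sa_{is}=1$,

$$\Delta_i=d_i^B\Big|\sum_sa_{is}\big(\phi_{J_{is}}(\bar t_{J_{is}},\theta)-E_i\phi_{J_{is}}(\bar t_{J_{is}},\theta)\big)\Big|.$$

Given the weights and the other rows, the summands are independent and centred. So $E_i\Delta_i^2\le kK^2\sigma^2$. Now use Efron–Stein across individuals, (A-3), the bound $\tilde w_i\le u_i(Q)$ and Lemma A2:

$$E|\Psi(\theta,Z)-\Psi(\theta,G)|^2\le\frac{C\sigma^2}{N^2}\sum_iEu_i(Q)^2\le\frac{C\mathcal I}m.\tag{A-7}$$

Finally, let $F$ be holomorphic on $\Theta_\eta$. Cauchy's formula on polydiscs gives

$$\sup_\Theta|\partial^\alpha F|^2\le C\int_{\Theta_\eta}|F|^2\tag{A-8}$$

for each derivative $\partial^\alpha$ of order at most two. Take $F=\Psi(\cdot,Z)-\Psi(\cdot,G)$ and integrate (A-7) to obtain the uniform bounds. Differentiating (A-3) shows that the derivatives are unbiased. ∎

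### A1.4 Proof of Theorem 3

By Theorem 2, Markov's inequality and Assumption 3-C, the difference $\Psi(\cdot,Z)-\Psi(\cdot,G)$ and its first two derivatives are $O_p((mN)^{-1/2})$ uniformly on $\Theta$. So $\operatorname{Re}\Psi(\cdot,Z)$ has the same uniform limit and limiting Jacobian as $\Psi(\cdot,G)$, and it is $O_p(N^{-1/2})$ at $\theta_0$.

Both objective functions converge uniformly on a compact set to a continuous function with unique minimiser $\theta_0$. So both estimators are consistent. Since $u\ge v$, on $\Theta_\eta$ we have $|\Psi|\le N^{-1}\sum_iv_i\le(N\mathcal I)^{1/2}=O_p(1)$. By Cauchy's estimates, second derivatives are uniformly $O_p(1)$. Expanding the first-order conditions around $\theta_0$ therefore gives

$$\hat\theta-\theta_0=-\Pi\operatorname{Re}\Psi(\theta_0,Z)+o_p(N^{-1/2}),\qquad\hat\theta^G-\theta_0=-\Pi\Psi(\theta_0,G)+o_p(N^{-1/2}).$$

Subtract, and apply Theorem 2 and Assumption 3-B. ∎

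### A1.5 Proof of Proposition 2

By Theorem 1(b),

$$P\big(\max_iM_i>n\big)\le CN\exp\big\{-c(\log N)^{(1+\epsilon/2)/(1+\epsilon/4)}\big\}\to0.$$

Since $m\to\infty$, Theorem 3 gives the result. ∎

### A1.6 Proof of Theorem 4

Put $\mu=\tanh1\in(3/4,4/5)$. Individuals with $x_i=\pm1$ have $t_i=0$ and expected action $\pm\mu$, whatever the value of $\lambda$. An individual with $x_i=0$ has $t_i=\mu(2s/d-1)$.

*Part (a).* Assumption 2 holds with $\mathcal T=[-1,1]$, $\kappa_0=3/4$ and constant $v_i$. As $G^2=0$, we have $u_j\le C(1+\sum_ig_{ij})$. The column sum $\sum_ig_{ij}$ consists of independent terms in $[0,1]$ with total mean at most one. So its second moment is at most two, and $E\mathcal I\le C/N$.

Write $\Psi_0(\theta)=E\Psi(\theta,G)$. The nonzero terms of $\Psi(\cdot,G)$ are independent, and are uniformly bounded and holomorphic near $\Theta$. So (A-8) gives $E\sup_\Theta|\Psi(\cdot,G)-\Psi_0|^2\le C/N$. By Theorem 2, the same bound holds with $Z$ in place of $G$.

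The lower bound on $\nu$ gives $Et_i^2\ge\mu^2/24$ when $x_i=0$. Hence $\Psi_0'\le-c$ on $\Theta$, for an absolute constant $c>0$. Also $\Psi_0(\lambda)=0$. By the definition of $\hat\lambda$,

$$c\,|\hat\lambda-\lambda|\le|\Psi_0(\hat\lambda)|\le2\sup_\Theta|\operatorname{Re}\Psi(\cdot,Z)-\Psi_0|.$$

*Part (b).* Put $\Delta=(120d)^{-d}$, $\lambda_0=1/2$ and $\lambda_1=1/2+\Delta$. For $b=0,1$, put $\chi_b=e^{4\lambda_b\mu/d}$. Under $\lambda_b$, an individual with $x_i=0$ has odds $\chi_b^{s-d/2}$ of choosing $y_i=1$.

Given $s$, their list of names is independent of their action. A particular ordered list with $l$ peers of type $x=1$ has probability

$$\frac{(s)_l\,(d-s)_{n-l}}{(d)_n\,(N/3)_l\,(N/3)_{n-l}},$$

where $(\cdot)_l$ is the falling factorial. This is a polynomial in $s$ of degree at most $n$. Records are independent across individuals. Write $\alpha_b(s)=\nu_b(s)/(1+\chi_b^{s-d/2})$. Then $(\lambda_0,\nu_0)$ and $(\lambda_1,\nu_1)$ give the same distribution of the data if, for every polynomial $P$ of degree at most $n$,

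$$\sum_s\alpha_1(s)P(s)=\sum_s\alpha_0(s)P(s),\qquad\sum_s\alpha_1(s)\chi_1^{s-d/2}P(s)=\sum_s\alpha_0(s)\chi_0^{s-d/2}P(s).\tag{A-9}$$

Let $\nu_0$ be uniform. Since $\chi_0^{d/2}=e^\mu<3$, we have $\alpha_0(s)\ge1/(4(d+1))$. Define

$$V(z)=\sum_{s=0}^d\alpha_0(s)\big((\chi_0/\chi_1)^{s-d/2}-1\big)z^s.$$

Let $T(z)$ be the Taylor polynomial of degree $n$ of $V(z)/(z-1)^{n+1}$ at $z=\chi_1$. Put

$$D(z)=(z-1)^{n+1}T(z)=\sum_{s=0}^dD_sz^s,\qquad\alpha_1(s)=\alpha_0(s)+D_s.$$

The coefficients $D_s$ are real. By construction, $D$ vanishes to order $n+1$ at $1$, and $D-V$ vanishes to order $n+1$ at $\chi_1$. If a polynomial $\sum_sc_sz^s$ vanishes to order $n+1$ at $\chi$, then $\sum_sc_s\chi^sP(s)=0$ whenever $\deg P\le n$. This proves (A-9).

It remains to check that the implied $\nu_1$ is admissible. Adding the two equations in (A-9) with $P=1$ shows that it sums to one. For the lower bound, note that $\chi_1-1\ge1/d$, $\chi_1^d\le e^2$ and $\chi_1\le2$. On the circle $|z-\chi_1|=(\chi_1-1)/2$, we have $|z-1|\ge1/(2d)$ and $|z|\le\chi_1^2$. On this circle, therefore,

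$$|V(z)|\le(e^{2\Delta}-1)e^4\le164\Delta.$$

By Cauchy's estimate, the coefficient of $(z-\chi_1)^l$ in $T$ has modulus at most $164\Delta(2d)^{n+1+l}$. Expanding in powers of $z$,

$$\sum_s|D_s|\le2^{n+1}\sum_{l=0}^n164\Delta(2d)^{n+1+l}3^l\le164\Delta(6d)^d=\frac{164}{20^d}\le\frac1{8(d+1)},$$

where the last step uses $d\ge3$. Hence $\nu_1(s)\ge\alpha_1(s)\ge1/(8(d+1))$, and both populations belong to $\mathcal C_N$.

In one of these two populations, any estimator has error at least $\Delta/2$ with probability at least $1/2$. For fixed $n$, this rules out consistency. If $n\le(1/4-\epsilon)\log N/\log\log N$ along a subsequence, then $d\log(120d)\le(1/2-2\epsilon+o(1))\log N$. So $\sqrt N\Delta\to\infty$, which rules out uniform root-$N$ consistency. ∎

### A1.7 Proof of Proposition 3

The density is nonnegative because $\sum_{n\ge1}R^{-n}\cos n\omega\ge-1/(R+1)=-q/2$. Let $\zeta$ be the multiplier of a block, equal to zero if the block is unobserved. Integrating term by term gives $E\zeta^n=1$ for all $n\ge1$. So $Ef(\zeta)=f(1)$ for every $f$ holomorphic near $\{|\zeta|\le R\}$.

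Fix $R''\in(R,R')$. When all multipliers have modulus below $R''$, the iteration maps $\{\max_i|t_i|\le TR''/R'\}$ into itself and is a contraction with modulus $\kappa$. So $\Psi$ is holomorphic in $\theta$ and the multipliers. Integrating over one multiplier replaces it by one, which proves unbiasedness.

The argument for (A-2) now applies with the nonrandom matrix $Q=\kappa G$. Let $g_{i,b}$ be the total weight in row $i$ of block $b$. Replacing that block's multiplier by one changes $\Psi$ by at most $(C/N)\sum_iu_ig_{i,b}$, and this sum has at most two nonzero terms. Also $\sum_bg_{i,b}^2\le1$. By Efron–Stein, the variance is at most $C\mathcal I$ at every $\theta\in\Theta_\delta$. The uniform bounds follow from (A-8). ∎
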